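# On Hamiltonian Paths and Long Paths for History Based Pivot Rules on Acyclic Unique Sink Orientations of Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic unique sink orientation (AUSO) of the $d$-cube is a combinatorial model of a linear program, in which a pivot rule traces a directed path. Aoshima, Avis, Deering, Matsumoto and Moriyama studied six history based pivot rules in this model. They conjectured that the five rules other than Zadeh's never follow a Hamiltonian path when $d\ge7$. We prove this conjecture by settling the remaining cases: the least-used direction rule, and the least-recently considered rule with an arbitrary ordering.

We then show that four of the five rules can nevertheless make $2^{d-O(\sqrt{d\log d})}$ pivots on an AUSO. This holds for the least-recently considered rule with every ordering, and for the least-recently basic, least-recently entered and least-used direction rules with ties broken by smallest index. The exponent is asymptotically optimal. For the first two of these rules it improves the bound $2^{d/4}$ of Thomas.

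## 1 Introduction

Klee and Minty [10] showed that the simplex method with Dantzig's rule can visit every vertex of a deformed cube. Their path uses a few variables very often and the others very rarely. A *history based* pivot rule resists such behaviour by favouring variables that have been neglected in the past. The best known examples are those of Zadeh [14] and of Cunningham and Johnson [4].

A convenient setting for these rules is that of unique sink orientations [12]. An orientation of the $d$-cube is an *AUSO* if it is acyclic and every face has exactly one sink. Every face then also has exactly one source. The worst that a pivot rule can do on an AUSO is to follow a Hamiltonian path.

Aoshima et al. [2] asked which history based rules can do this. They enumerated the Hamiltonian paths of six rules in low dimensions, and conjectured that the five rules other than Zadeh's have none for $d\ge7$. They proved this for three of the rules. For the least-recently considered rule their argument covers the orderings that begin $+1,\dots,+d,-1$. They left open the least-used direction rule, which is also the subject of Deering's thesis [5]. They further asked whether the rules without Hamiltonian paths have exponentially long paths.

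There has since been much progress on long paths. Friedmann [8] gave a subexponential lower bound for Zadeh's rule on linear programs, and Disser, Friedmann and Hopp [6] gave an exponential one. Avis and Friedmann [3] obtained $\Omega(2^{d/5})$ pivots for the least-recently considered rule on AUSOs that are realizable by linear programs. For general AUSOs, Thomas [13] obtained $2^{d/4}$ pivots for that rule with a particular ordering, and for the least-recently basic rule. These are the best published bounds for the two rules that we know of.

We prove the conjecture of [2] in full. We also show that, for four of the five rules, the absence of Hamiltonian paths does not lower the exponential growth rate. Their worst case on AUSOs is $2^{d-o(d)}$, for every ordering in the case of the least-recently considered rule and with smallest index ties in the other three cases. We do not claim that our orientations are realizable.

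Section 2 defines the rules, and Section 3 collects local properties of Hamiltonian paths. The conjecture is proved in Section 4, and the long paths are constructed in Section 5. No proof relies on computation.

## 2 History based pivot rules

We write $[a,b]=\{a,\dots,b\}$ and $[k]=[1,k]$. The vertices of the cube are the subsets of $[d]$, and $v+j$, $v-j$, $v\oplus j$ denote the results of adding, deleting and toggling $j$. A step from $v$ to $v\oplus j$ *uses direction $j$*. Its *signed direction* is $+j$ if it adds $j$, and $-j$ otherwise. After reflecting the cube we may assume that a path starts at $\emptyset$.

Each rule selects an outgoing direction at the current vertex. The following definitions are those of [2], expressed in terms of directions.

- *Least-used direction rule.* Select a direction that has been used the fewest times.
- *Least-recently basic rule* (Johnson, see [4]). Select the direction whose last use is oldest. Unused directions come first.
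- *Least-recently entered rule* [7]. Select the direction whose last use but one is oldest. Unused directions come first, followed by those used once.
- *Least iterations in the basis rule.* Select a direction whose coordinate has spent the least time at the value it is about to receive.
- *Least-recently considered rule* (Cunningham [4]). A pointer runs through a fixed cyclic list of the $2d$ signed directions, and makes each step that is available when it is reached.

Zadeh's rule selects a signed direction that has been used the fewest times. We prove nothing about it here.

## 3 Hamiltonian paths on AUSOs

Let $I(v)$, the *in-set* of $v$, be the set of directions that are incoming at $v$. In a unique sink orientation, distinct vertices have distinct in-sets [12].

Fix an AUSO with a directed Hamiltonian path. By acyclicity, $j\in I(v)$ if and only if $v\oplus j$ is visited before $v$. The in-set of a step is that of its end vertex. A pair $\{i,j\}$ is *spent* once it has occurred as an in-set. The *trace* of $v$ on $J$ is $v\cap J$, and it is *new* if no earlier vertex has this trace on $J$.

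**Lemma 3.1.** Let $v\to v'$ be a step in direction $j$.

(a) If the trace of $v'$ on $J$ is new, then $I(v')\subseteq J$.

(b) $I(v')\subseteq I(v)+j$. Thus an outgoing direction stays outgoing until it is used.

If $j$ has been used before, the following also hold.

(c) $|I(v')|\ge2$. In particular, if the trace of $v'$ on $\{i,j\}$ is new, then $I(v')=\{i,j\}$, and so $v'\oplus i$ has been visited.

(d) Suppose the preceding step has direction $i$ and in-set $\{a,i\}$, and $j$ was outgoing before that step. Then $I(v')=\{a,j\}$. In particular, $\{a,j\}$ was not already spent.

(e) If $I(v)=\{a,i\}$ and both $\{a,j\}$ and $\{i,j\}$ are spent, then $I(v')=\{a,i,j\}$.

*Proof.* (a) A neighbour of $v'$ in a direction outside $J$ has the same trace, so it is unvisited.

(b) Suppose $i\in I(v')\setminus(I(v)+j)$. In the 2-face spanned by $i$ and $j$, the vertex $v$ is the source and $v'$ is the sink. Then $v\oplus i$ is visited between two consecutive vertices, which is impossible.

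(c) By (a), the in-set $\{j\}$ belongs to the first step in direction $j$. (This is Corollary 3.1 of [2].)

(d) Let $u=v\oplus i$. The vertex $v'\oplus i=u\oplus j$ comes after $u$ and is neither $v$ nor $v'$. Hence $i\notin I(v')$. Now apply (b) and (c).

(e) This follows from (b) and (c). ∎

In the next section, (a)–(e) refer to this lemma.

## 4 Non-existence of Hamiltonian paths

### 4.1 The least-used direction rule

**Theorem 4.1.** For $d\ge7$, the least-used direction rule does not follow a Hamiltonian path on any AUSO of the $d$-cube, however ties are broken.

*Proof.* Suppose it does. The first $d$ steps use distinct directions, which we name $1,\dots,d$.

At $[k]+d$, where $1\le k<d$, direction $d$ is incoming and the rule selects some $j\le k$. The trace on $\{j,d\}$ is new, so $[k]-j$ has been visited, and $j=k$. Thus the path descends to $\{d\}$ and spends all pairs $\{k,d\}$. The next step $+j$ gives a new trace on $\{1,j\}$, so $\{1,j,d\}$ has been visited, and $j=2$. Now $d$ is outgoing and has been used once, so the path moves to $\{2\}$.

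At this point direction 2 has count 3 and all others have count 2. By (b), the directions $3,\dots,d-1$ are used before any direction of count 3. Direction 1 is incoming at all vertices $[2,k]$ and $[2,k]+d$. A step $+j$ with $j<d$ from such a vertex has in-set $\{1,j\}$ by (c), which forces $j=k+1$.

Direction $d$ becomes outgoing after $+3$, so it too is used before any direction of count 3. Since $\{1,d\}$ is spent, (d) shows that it is used directly after $+3$. The path therefore reaches $[2,d]$ with in-set $\{1,d-1\}$. All pairs $\{1,j\}$ are now spent, and the visited vertices are
$$[k],\ [k]+d\quad(0\le k<d),\qquad [2,k]+d\quad(2\le k<d),\qquad\{2\},\ \{2,3\}.$$

By (d), the next step is not $-d$. So it is $-j$ with $2\le j\le d-2$, and its trace on $\{j,d-1\}$ is new. By (c) and the list above, $j=d-2$. Direction 1 is now outgoing with count 2, and the path moves to $w=[d]-(d-2)$. By (e), $I(w)=\{1,d-2,d-1\}$.

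Direction $d-2$ now has count 4 and all others have count 3. As long as $d-1$ is present, the next deletion of any $j\in[2,d-3]$ has in-set $\{j,d-1\}$ by (c). By the list above, it must delete the largest element below $d-1$. There are two cases.

*The step from $w$ is $-(d-3)$.* Direction $d$ stays outgoing, so only directions of count 3 are used before it. Until then the path visits only vertices $X\cup\{d-1,d\}$ with $X=[k]$ or $X=[2,k]$ and $k\le d-4$, and $d-1$ is incoming at all of them. The step $-d$ then leads to $X+(d-1)$. The only visited vertex containing $d-1$ but not $d$ is $[d-1]$, which is not adjacent to $X+(d-1)$. So the in-set is contained in the spent pair $\{d-1,d\}$, contradicting (c).

*The step from $w$ is $-d$.* The path descends through vertices $[k]+(d-1)$ with $1\le k\le d-3$. At these vertices $d-1$ is incoming and 1 is outgoing, so the path eventually takes $-1$, reaching $x=[2,k]+(d-1)$. The trace of $x$ on $\{1,d-1,d\}$ is new, and $\{1,d-1\}$ and $\{1,d\}$ are spent. Hence $I(x)=\{1,d-1,d\}$. Since $[2,k]$ has been visited, $k\le3$. Since $x+d$ has been visited, $k=d-3$. Thus $d\le6$, a contradiction. ∎

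### 4.2 The least-recently considered rule

**Theorem 4.2.** For $d\ge7$, the least-recently considered rule does not follow a Hamiltonian path on any AUSO of the $d$-cube, whatever its list.

Suppose it does. We call each visit of the pointer to a list entry an *event*. An event is *void* if its coordinate already has the required value. Otherwise it is *blocked* if the direction is incoming, and *taken* if it is outgoing.

Each event $+j$ is taken the first time it occurs. Name the directions so that these events occur in the order $+1,\dots,+d$. Divide the run into *laps*, each ending with the event $+d$. We determine the first two laps and then derive a contradiction.

**Lemma 4.1.** In the first lap, every step between $+k$ and $+(k+1)$ deletes the second largest element $j$ of the current vertex, and has in-set $\{j,k\}$.

*Proof.* By induction $k$ is incoming, so the deleted element $j$ is not $k$. For every present element $i>j$ the trace on $\{i,j\}$ is new, so the in-set is $\{i,j\}$. Hence $k$ is the only such $i$. ∎

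In this situation we call $j$ a *child* of $k$. This defines a forest on $[d-1]$. Its roots $s_1<\dots<s_r=d-1$ are the elements not deleted in the first lap. Put $s=s_1$ and $\sigma_i=\{s_1,\dots,s_i\}$. Let $S$ be the set of vertices visited before the first step $+d$. Lemma 4.1 gives the following facts.

**(F1)** The descendants of $k$ form an interval $[a,k-1]$. If it is nonempty, then $k-1$ is a child of $k$, and the children are deleted in decreasing order. A descendant of $k$ occurs with $k$ in a vertex of $S$ only if it is a child of $k$. If $i<j$ are children of $k$, then every vertex of $S$ containing $j$ or a descendant of $j$ contains $i$.

**(F2)** A vertex of $S$ with an element larger than $s_i$ has trace $\sigma_i$ on $[s_i]$.

**(F3)** If $j$ is a root, then $-j$ precedes $+(j+1)$ in every lap after the first. Otherwise $-j$ would have been taken in the first lap.

**Lemma 4.2.** One of the following holds. The event $-d$ is omitted from the displayed lists.

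*Type A.* The children of $s$ are $1,\dots,k$ and $c=s-1$, where $0\le k\le s-2$. Before $+(s+1)$, the second lap reads
$$-s_r,\dots,-s_2,\quad +1,\dots,+k,\quad -s,\quad W,\quad +s,\quad -c,\quad -k,\dots,-1,$$
where $W$ consists of the steps of the first lap from $+(k+1)$ up to, but not including, $+s$. All these events are taken except $-c$, which is blocked. For $j\le k$ the step $-j$ has in-set $\{c,j\}$. Direction $d$ is incoming up to the event $-c$.

*Type B.* The children of $s$ are $1,\dots,k$, where $k=s-1$, and we put $c=s$. If $k\ge1$, then before $+(s+1)$ the second lap reads
$$-s_r,\dots,-s_2,\quad +1,\dots,+k,\quad(+s\text{ and }-s\text{ in some order}),\quad -k,\dots,-1.$$
If $k=0$ it reads $-s_r,\dots,-s_1$, with $+1$ inserted somewhere. All these events except $+s$ are taken, and $d$ is incoming throughout.

In both types, the pointer reaches $+(s+1)$ at $z$ or $z+d$, where $z=\{s\}\oplus c$. By then $\{j,d\}$ is spent whenever $j\le s$ or $j$ is a root.

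*Proof.* Until $-d$ is taken, the first step of the second lap in any direction $j$ has a new trace on $\{j,d\}$. So it has in-set $\{j,d\}$ and ends at $x+d$ for some $x\in S$.

By (F3), only roots are deleted before the first step in direction 1. By (F2), they are deleted in decreasing order, and the step in direction 1 is made at $\{s,d\}$ or $\{d\}$. If $s=1$ this gives type B.

Let $s>1$, and let $k$ be the number of events among $+1,\dots,+(s-1)$ that precede $-s$. Each step $+j$ with $j\le k$ puts $j$ together with $s$. By induction and (F1), $j$ is a childless child of $s$, and the path reaches $[k]\cup\{s,d\}$.

Suppose $k\le s-2$. After $-s$ the path is at $[k]+d$. It then repeats the first lap with $d$ added, through unvisited vertices, until it reaches $[k]\cup\{c,s,d\}$, where $c$ is the smallest child of $s$ above $k$. There $c$ is incoming. By (b), it has been incoming ever since $+c$. If $c<s-1$, this contradicts the in-set $\{c+1,d\}$ of the step $+(c+1)$. So $c=s-1$. The steps $-j$ with $j\le k$ then have new traces on $\{c,j\}$ by (F1). This is type A.

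Suppose $k=s-1$. If $-s$ precedes $-k$, we obtain type B. Otherwise $-k$ is blocked and $-s$ is taken later. We show that this is impossible.

- Let $r\ge2$. The step $+(s+1)$ is taken with $k$ present and $s$ absent. By (F2) it has new traces on both $\{k,s+1\}$ and $\{s,s+1\}$, contradicting (c).
- Let $r=1$, so that $k=d-2\ge5$. The steps $-j$ with $j<k$ have in-sets $\{k,j\}$ by (c). If $-s$ preceded $-(k-1)$, its in-set $\{s,d\}$ would contradict (b). The pairs $\{k,s\}$ and $\{k,d\}$ are spent. So by (d), $-s$ must directly follow $-d$, and $-d$ must directly follow $-(k-1)$. But then $+d$ is taken directly after $-1$, contradicting (d). ∎

**Lemma 4.3.** Let $r\ge2$. The second lap spends $\{c,j\}$ for all $s<j<d$. It ends at $\sigma_r\oplus c$ or $(\sigma_r\oplus c)+d$, with $d-1$ incoming. Moreover, one of the following holds in that lap.

(i) $-d$ is not taken, and $s+1,\dots,d-1$ are all roots.

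(ii) $-d$ is taken directly after $+(s+1)$, the element $s+1$ is a root, and $r\le3$.

(iii) $-d$ is taken before $+(s+1)$, and we have type A with $k\ge1$.

*Proof.* When the pointer reaches $+(s+1)$, every visited vertex meeting $[s+1,d-1]$ has trace $\{s\}$ on $[s]$. The current trace is $z$. So the path repeats the steps of the first lap in the directions $s+1,\dots,d-1$, and each step $+j$ has in-set $\{c,j\}$.

If $d$ is still present after $+j$, then the neighbour in direction $c$ must be some $\sigma_i+d$, so $j$ is a root. As $j-1$ is then also a root, $j$ is childless. Since $\{c,d\}$ is spent, (d) allows $-d$ to follow $+j$ only when $j=s+1$. This gives the three cases, apart from the bound on $r$, and it completes case (i).

In cases (ii) and (iii), the pointer reaches $+d$ at $y=\sigma_r\oplus c$. If (ii) holds and $s+1=d-1$, then $I(y)=\{c,d-1,d\}$ by (e), and we are done.

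Otherwise, consider the visited vertices that contain $d$, have trace $z$ on $[s]$, and meet $[s+1,d-1]$. There is none in case (iii). In case (ii) there is only $z\cup\{s+1,d\}$, which does not contain $d-1$. Hence $+d$ is taken, and no child of $d-1$ is incoming at $y+d$. By (b), $I(y+d)\subseteq\{c,d-1,d\}$. As $\{c,d\}$ is spent, $d-1$ is incoming. So $y+d-(d-1)$ has been visited, which gives $r\le3$. ∎

The next lemma treats a configuration that occurs several times.

**Lemma 4.4.** Let either $b=s-1$ in type A, or $b=d-1$ with $s=1$ in case (ii). Let the descendants of $b$ be $[a,b-1]$, with $a<b$. Suppose that the third lap reaches $+a$ at a vertex $v$ such that

- $v$ has trace $\{b\}$ on $[a,b]$, and all traces on $[a,b]$ seen so far occur in $S$;
- there is an element $e\notin[a,b]$, which is a root or at most $s$, such that every visited vertex meeting $[a,b-1]$ differs from $v$ in coordinate $e$.

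Then $a,\dots,b-1$ are children of $b$. The steps $+a,\dots,+(b-1)$ and $-(b-2),\dots,-a$ are taken, while $-(b-1)$ is blocked. Finally, $b-a\le2$.

*Proof.* Between $+a$ and $+(b+1)$ the list contains only steps of the first lap and, when $b=s-1$, possibly $-d$. Each step $+j$ with $a\le j<b$ has a new trace on $\{e,j\}$, and hence in-set $\{e,j\}$. Its trace on $\{j,b\}$ is therefore not new, and $j$ is a child of $b$ by (F1).

The event $+b$ is void. The event $-(b-1)$ is blocked, because an intervening step $-d$ keeps $b-1$ incoming by (e). Each step $-j$ with $a\le j\le b-2$ has a new trace on $\{b-1,j\}$, and so has this pair as its in-set.

Suppose $b-a\ge3$. Just before $-a$, only $b-1$ and $a+1$ are incoming, together with $d$ if $-d$ has just been taken. The events after $-a$, up to and including $-b$, are $+(b+1)$, $-b$, and possibly $-d$ (when $b=s-1$) or $+1$ (when $s=1$, so that $a\ge3$). They have distinct directions, all different from $a$ and all outgoing before $-a$. Repeated use of (d) shows that $-b$ is taken with in-set $\{b-1,b\}$. This pair was spent in the first lap. ∎

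*Proof of Theorem 4.2.* We follow the path from the end of the second lap.

**Case 1: $r=1$.** Here $s=d-1$.

Suppose first that $k\ge2$, which includes type B, where $k=d-2$. After the step $-1$ of the second lap, direction 1 is incoming. It stays incoming until $+1$, since an intervening step in direction $d$ can occur only in type A, and there (e) applies. So $+1$ is blocked, and the steps $+j$ with $2\le j\le k$ have in-sets $\{1,j\}$ by (F1) and (c).

The step after $+k$ has direction $s$ or $d$. That direction was outgoing before $+k$: in type A since the step $-k$ of the second lap, and in type B since $+2$. As $\{1,s\}$ and $\{1,d\}$ are spent, this contradicts (d).

Next suppose we have type A with $k=1$. The step $-1$ ends at $\{c,s,d\}$ with in-set $\{1,c\}$, and the next step is $-s$ or $-d$. It is not $-s$, because $\{d\}$ is unvisited and the in-set would be the spent pair $\{1,s\}$. So it is $-d$. By (e), the following step is $-s$, which leads to $\{c\}$. Lemma 4.4 with $a=2$, $b=d-2$, $e=1$ gives $d\le6$.

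Finally, suppose we have type A with $k=0$. At $\{c,s,d\}$ the directions $c,s,d$ are incoming, so the pointer reaches $+1$ at this vertex. Lemma 4.4 with $a=1$, $b=d-2$, $e=s$ gives $d\le5$.

**Case 2: $r\ge2$ and $s\ge2$.** By Lemma 4.3 the event $-(d-1)$ is blocked. Indeed, if $-d$ precedes it, we are in case (i) and (e) applies. The path then takes the steps
$$-s_{r-1},\dots,-s_2,\quad+1,\dots,+k,\quad\text{and in type A also }-s.\tag{1}$$
There is at least one such step. The one in direction $j$ has a new trace on $\{j,d-1\}$, and so has this pair as its in-set.

If $-d$ lies before $+s$ in type B, or before $-c$ in type A, then it was not taken in the second lap. In that situation $d$ is outgoing from the step $+(s+1)$ of that lap until it is used. Since $\{d-1,d\}$ is spent, (d) shows that such an event $-d$ is not taken directly after a step of (1).

Suppose we have type B, or type A with $c$ childless. Then the step after (1) has direction $c$. (In type A, $+c$ is void and $+s$ is blocked.) The pair $\{c,d-1\}$ is spent, so by (d), $c$ was incoming before the last step of (1). Hence (1) consists of a single step, which means that $r=2$ and $s=2$. Case (iii) requires $s\ge3$, so $s+1=3$ is a root. This gives $d=4$.

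Suppose we have type A and $c$ has children. Apply Lemma 4.4 with $a=k+1$, $b=c$, $e=d-1$. The element $c-1$ is still present when $+s$ is taken. So $+s$ has in-set $\{c-1,s\}$, by (F1) and (c). The next step is $-c$ or $-d$, in a direction that was outgoing before $+s$. Both $\{c-1,c\}$ and $\{c-1,d\}$ are spent, contradicting (d).

**Case 3: $s=1$.** Here $c=1$, and all pairs $\{1,j\}$ are spent.

In case (i), the second lap ends at $[2,d]$ with in-set $\{1,d-1\}$. Direction $d$ has been outgoing since $+2$. The event $-d$ precedes $+2$ in the lap, and it will now be taken. By (d), it cannot directly follow a step with in-set $\{1,d-1\}$ or $\{j,d-1\}$, since $\{1,d\}$ and $\{d-1,d\}$ are spent. The event $-(d-1)$ is blocked, and the steps $-j$ for $j=d-2,\dots,2$ have in-sets $\{j,d-1\}$. So $-d$ directly follows a step in direction 1.

It follows that $+1$ is taken. Since $\{1,d-1\}$ is spent, (d) places it directly after $-(d-2)$. Direction 1 is outgoing again after $-(d-3)$. Then $-1$ is taken directly after $-2$, contradicting (d).

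In case (ii), the roots are $1,2,d-1$, and $-d$ lies between $+2$ and $+3$. The second lap ends at $\{2,d-1,d\}$, where 1 and $d-1$ are incoming. The next step is $-2$, with in-set $\{2,d-1\}$. A step $+1$ after it keeps 2 incoming by (e), so $+2$ is blocked. Lemma 4.4 with $a=3$, $b=d-1$, $e=2$ gives $d\le6$.

Every case contradicts $d\ge7$. ∎

Theorems 4.1 and 4.2 of [2] exclude Hamiltonian paths for the least-recently basic and least iterations in the basis rules when $d\ge3$, and for the least-recently entered rule when $d\ge5$. Together with the two theorems above, they give the conjecture.

**Corollary 4.1.** For $d\ge7$, none of the five rules listed in Section 2 follows a Hamiltonian path on an AUSO of the $d$-cube, for any list and any way of breaking ties.

## 5 Existence of long paths

**Theorem 5.1.** Consider the least-recently considered rule with any given list, or the least-recently basic, least-recently entered or least-used direction rule with ties broken in favour of the smallest direction. There is an AUSO of the $d$-cube on which this rule, started at $\emptyset$, makes at least $2^{d-O(\sqrt{d\log d})}$ pivots. The implied constant is absolute.

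Like Thomas [13], we use the product and reorientation operations of Schurr and Szabó [11]. His recursion spends four dimensions to double the length of the path. We instead prescribe the whole path in advance and cut it into short pieces. Each piece is forced by reorienting one face, and a code keeps the faces far enough apart to prevent cycles.

### 5.1 Preliminaries

The *reorientation lemma* of [11] is the following. Let $F$ be a face of a unique sink orientation. Suppose that all vertices of $F$ have the same outgoing directions among those that leave $F$. Then replacing the orientation of $F$ by any unique sink orientation gives a unique sink orientation. Acyclicity must be checked separately.

We also use two elementary cases of their product construction. A direct product of AUSOs is an AUSO. So is the orientation obtained from AUSOs on two opposite facets by directing all edges between them the same way.

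**Lemma 5.1.** For every path in a cube that uses distinct directions, there is an AUSO in which its last vertex is the sink and each of its other vertices has the path edge as its only outgoing edge.

*Proof.* Any vertex can be made the sink by directing all edges towards it. This covers paths of length zero. Otherwise, split the cube along the direction of the first step. Make the first vertex the sink of its facet, orient the other facet by induction, and direct all connecting edges towards the second facet. ∎

For large $d$, let $K=\lfloor\sqrt{d/\log d}\rfloor$, and let $\ell$ be the largest even integer with $K(\ell+16)\le d$. The next lemma provides a slowly changing sequence that stays far from its own past, in the spirit of circuit codes [9].

**Lemma 5.2.** For some $N\ge2^{d-O(\sqrt{d\log d})}$ there are $(\ell/2)$-subsets $w(t,k)$ of $[\ell]$, for $t\in[N]$ and $k\in[K]$, such that

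1. $w(t,k)=w(t-1,k)$ unless $t\equiv k\pmod K$;
2. if $t'\ge t+9$, then $w(t,k)\ne w(t',k)$ for at least nine values of $k$.

*Proof.* Split the $(\ell/2)$-subsets into two families $\Sigma_0,\Sigma_1$, each of size
$$q=\tfrac12\tbinom{\ell}{\ell/2}\ge2^\ell/(2\ell+2).$$
Choose independent sets $W_n$, with $W_n$ uniform in $\Sigma_{\lfloor n/K\rfloor\bmod2}$. Put $w(t,k)=W_n$, where $t-K<n\le t$ and $n\equiv k\pmod K$. Property 1 holds. If $0\le t'-t\le K$, then exactly $t'-t$ positions differ, because $W_n\ne W_{n+K}$.

If $t'-t>K$, the event that at most eight positions differ has probability at most $p=K^8q^{8-K}$. It shares variables with at most $\Delta=4KN$ other such events. By the Lovász local lemma [1], all these events can be avoided if $\mathrm e\,p(\Delta+1)\le1$. This holds for $N=\lfloor q^{K-8}/(14K^9)\rfloor$. Since $K\ell\ge d-18K$,
$$\log_2N\ge d-O(\ell+K\log d)=d-O(\sqrt{d\log d}).\qquad\blacksquare$$

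### 5.2 The construction

We use the first $K(\ell+16)$ directions. At the end we take the product with a cube on the remaining directions, all of whose edges are directed from 1 to 0. These directions are never outgoing on the path.

**The base orientation.** Divide the directions into $K$ consecutive *groups*. Group $k$ consists of 14 *links*, followed by a *block* $B_k$ of $\ell+2$ directions. A block consists of two directions $\alpha,\beta$ and a copy $D$ of $[\ell]$.

Orient the cube on a block as follows. Edges in directions $\alpha$ and $\beta$ go from 0 to 1. Edges in the directions of $D$ go from 0 to 1 when $\beta$ is absent, and from 1 to 0 when $\beta$ is present. This is an AUSO. For $w\subseteq D$ with $|w|=\ell/2$, define the complementary *code vertices*
$$x_0(w)=w+\alpha,\qquad x_1(w)=(D\setminus w)+\beta.$$
The directions in $w$ are incoming at both of them.

No directed path leads from a code vertex to another code vertex, to $\emptyset$, or to $\{\alpha\}$. Indeed, such a path could not change $\alpha$ or $\beta$, so it would move monotonically in $D$.

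The *base orientation* is the direct product of the $K$ block orientations and the link edges, each link directed from 0 to 1.

**Stages.** The path will have stages $\tau=1,\dots,NK$. Stage $\tau=(t-1)K+k$, with $k\in[K]$, is the *turn* of group $k$ in *round* $t$. For every $\tau\ge1$, let $p_\tau$ be the link of group $k$ whose number in $[14]$ is congruent to $t$ modulo 14. Thus $p_1=1$ and $p_{\tau+14K}=p_\tau$.

- The link $p_\tau$ is *held at 0* in stages $\tau-K+1,\dots,\tau-1$, and *held at 1* in stages $\tau,\dots,\tau+9K$. A link is *free* whenever it is not held.
- The block $B_k$ is *free* at every turn of its group. It is also free throughout rounds $t,t+1,t+2$ whenever $t\ge2$ and $t\equiv k\pmod K$. We call these three rounds an *update* of the block.

At most four blocks are free in any stage.

A *schedule* is a walk divided into these stages, in which stage $\tau$ consists of the step $+p_\tau$ followed by steps in distinct free directions. The vertices of a stage are the end vertices of its steps. We require the following.

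**(S1)** Held links have their prescribed values.

**(S2)** In a stage of round $t$, each block $B_k$ that is not free is at $x_0(w(t,k))$ or $x_1(w(t,k))$. When $t=1$ it may instead be at $\emptyset$ or $\{\alpha\}$.

Call a direction *waiting* in stage $\tau$ if it is a link held at 0, or if it belongs to a block that is not free and is outgoing in the base orientation.

**Lemma 5.3.** Every schedule is a directed path in an AUSO with the following property. At each vertex of stage $\tau$, the outgoing directions are the waiting directions, together with the direction of the next step if that step belongs to stage $\tau$.

*Proof.* Let $F_\tau$ be the face that contains the vertices of stage $\tau$ and is spanned by the free directions. We claim that for $\tau'>\tau$ the base orientation has no directed path, even of length zero, from $F_{\tau'}$ to $F_\tau$.

If $\tau'-\tau\le9K$, then the link $p_{\tau+1}$ equals 1 throughout $F_{\tau'}$ and 0 throughout $F_\tau$, so there is no such path.

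Otherwise the rounds of the two stages differ by at least nine. At most eight blocks are free in one stage or the other. By Lemma 5.2 and (S2), some remaining block is at a code vertex in $F_{\tau'}$, and at a different code vertex, $\emptyset$ or $\{\alpha\}$ in $F_\tau$. This proves the claim.

In particular, the faces are pairwise disjoint. Each factor of the base product is either entirely free or entirely fixed in $F_\tau$. So the reorientation lemma applies to all the faces, one after another. Orient each $F_\tau$ by Lemma 5.1, applied to the part of the schedule inside it. We obtain a unique sink orientation with the stated outgoing directions.

A directed cycle must meet one of the faces, since the base orientation is acyclic. By the claim, the indices of the faces it meets never decrease along it, so it meets only one face. It cannot leave this face, because a path in the base orientation that changes a fixed factor never restores it. It cannot lie inside the face either, since the face is acyclic. ∎

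### 5.3 Validity for the four rules

*Proof of Theorem 5.1.* For each rule we give a schedule in which every step is preferred to all other waiting directions. By Lemma 5.3 the rule follows this schedule, which has at least $N$ steps. In each case the first step is in direction $p_1=1$, as the rule requires.

**The least-recently considered rule.** Name the directions so that the pointer meets $+1,\dots,+d$ in this order, and start at $\emptyset$. Stage $\tau$ corresponds to the movement of the pointer from $+p_\tau$ to just before $+p_{\tau+1}$. This is less than one revolution, and it passes all positive events of the block whose turn it is.

In round 1, move $B_k$ from $\emptyset$ to $x_0(w(1,k))$ at its turn. During an update beginning in round $t$, move $B_k$ to $x_0(w(t,k))$, making each required step at its first event. Reset each link from 1 to 0 at its first negative event after it becomes free. Updates last $3K$ stages and these free periods of links last $4K$ stages, so each contains a full revolution. Hence (S1) and (S2) hold.

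All waiting directions have value 0. None of them belongs to the group whose turn it is, and the first waiting direction of the next group is $p_{\tau+1}$. So the pointer passes no available waiting direction during a stage, and the rule follows the schedule.

**Due stages.** The other three rules depend only on the sequence of directions used. We may therefore choose any start vertex and reflect the cube afterwards. Within a stage, the steps after $+p_\tau$ are made in increasing order of direction.

For a direction $j$ in group $k$, define its *due stage* $\delta(j)$ as follows.

| Rule | $\delta(j)$ |
|---|---|
| Least-recently basic | $k$ if $j$ is unused; otherwise $K$ plus the stage of its last use |
| Least-recently entered | $k$ if $j$ is unused; $K+k$ if it has been used once; otherwise $2K$ plus the stage of its last use but one |
| Least-used direction | $nK+k$ if $j$ has been used $n$ times |

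Each rule, with its tie breaking, prefers a direction with a smaller due stage. It therefore suffices to ensure the following.

**(V1)** Each step of stage $\tau$ uses a direction with $\delta\le\tau$.

**(V2)** For each waiting direction, $\delta$ is the next turn of its group.

**(V3)** At the end of stage $\tau-1$, the link $p_\tau$ is preferred to the other waiting directions of its group.

**The least-recently basic and least-recently entered rules.** Start $B_k$ at $x_0(w(1,k))$. At each turn use all its directions, with one exception: in the first round $t$ of an update, omit those in the symmetric difference of $w(t-1,k)$ and $w(t,k)$. After its turn in round $t$, the block is at $x_{t\bmod2}(w(t,k))$.

Besides opening stage $\tau$, the link $p_\tau$ is used in those of the stages $\tau-3K$, $\tau-2K$, $\tau-K$ that are positive. It is free in these stages. Choose the initial value of each link so that it is 0 when first held at 0. Between two stages that it opens, it is used three times, so (S1) holds.

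A direction is used only at turns of its group, and at most once in each. This gives (V1). A waiting direction was used at each of the last two turns of its group, as far as these exist. For a block, this is why an update lasts three rounds. This gives (V2). At each of those turns $p_\tau$ was used before the directions of its block, and it also has a smaller index. This gives (V3).

**The least-used direction rule.** Start each block at $\{\alpha\}$. At the first turn of $B_k$, use its directions outside $w(1,k)$. At later turns use all its directions, with two changes in the first round $t$ of an update:

- omit the directions in $w(t,k)\setminus w(t-1,k)$;
- use the directions in $w(t-1,k)\setminus w(t,k)$ once more in the following stage.

Consider a block that is not free and has had $t\ge1$ turns. The directions in $w(t,k)$ have been used $t-1$ times, and its other directions $t$ times. So it is at $x_{t\bmod2}(w(t,k))$, and its waiting directions have count $t$.

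For $\tau$ in round $t$, use the link $p_\tau$ additionally in the stages $\tau-K-i$ with $0\le i<\min(t-1,13)$. These stages are positive, and the link is free in them. By induction it has count $t-1$ while it waits for stage $\tau$. Choose the initial values as before. Since 13 is odd, (S1) holds.

At its use in stage $\tau-K-i$, the link has $\delta=\tau-K-iK\le\tau-K-i$. The $n$th use of a block direction never precedes the $n$th turn of its group. This gives (V1). The counts above give (V2). Finally, (V3) holds because $p_\tau$ has the same count as the other waiting directions of its group, and a smaller index. ∎

## 6 Discussion

Theorems 4.1 and 4.2, together with the enumeration reported in [2], determine the exact thresholds. The least-used direction rule has Hamiltonian paths precisely for $d\le5$, and the least-recently considered rule, for a suitable list, precisely for $d\le4$.

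Theorem 5.1 rules out an upper bound $O(c^d)$ with $c<2$ on AUSOs for the four rules it covers. It does not cover the least iterations in the basis rule, whose priorities depend on the exact length of every stage. We do not know whether the loss in the theorem can be reduced to a polynomial factor, or whether such long paths occur on realizable orientations. The question of [2] whether Zadeh's rule has Hamiltonian paths in every dimension is not settled here.

## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*, Chapter 5. Wiley.

[2] Y. Aoshima, D. Avis, T. Deering, Y. Matsumoto and S. Moriyama. On the existence of Hamiltonian paths for history based pivot rules on acyclic unique sink orientations of hypercubes. *Discrete Applied Mathematics* 160, 2012. arXiv:1110.3014.

[3] D. Avis and O. Friedmann. An exponential lower bound for Cunningham's rule. *Mathematical Programming* 161, 2017. arXiv:1305.3944.

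[4] W. H. Cunningham. Theoretical properties of the network simplex method. *Mathematics of Operations Research* 4, 1979.

[5] T. Deering. *The least-used direction pivot rule on acyclic unique sink orientations*. M.Sc. thesis, McGill University, 2010.

[6] Y. Disser, O. Friedmann and A. V. Hopp. An exponential lower bound for Zadeh's pivot rule. *Mathematical Programming* 199, 2023. arXiv:1911.01074.

[7] Y. Fathi and C. Tovey. Affirmative action algorithms. *Mathematical Programming* 34, 1986.

[8] O. Friedmann. A subexponential lower bound for Zadeh's pivoting rule for solving linear programs and games. *IPCO*, 2011.

[9] V. Klee. A method for constructing circuit codes. *Journal of the ACM* 14, 1967.

[10] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, Academic Press, 1972.

[11] I. Schurr and T. Szabó. Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry* 31, 2004.

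[12] T. Szabó and E. Welzl. Unique sink orientations of cubes. *FOCS*, 2001.

[13] A. Thomas. Exponential lower bounds for history-based simplex pivot rules on abstract cubes. *ESA*, LIPIcs 87, 69:1–69:14, 2017. arXiv:1706.09380.

[14] N. Zadeh. What is the worst case behavior of the simplex algorithm? Technical report, Stanford University, 1980.
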